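\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textbf{#1~}}{\hfill$\square$\par\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Crand}{C_{\mathrm{rand}}}
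\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{Quantum Arbitrarily Varying Channels:\\ No Worst-Channel Formula for the Classical Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Deppe, N\"otzel and Winter reduced the random coding capacity of a
quantum arbitrarily varying channel (QAVC) to that of the compound channel
of all i.i.d.~jammer states. With a classical sender one can go further,
to a single worst state. We show that with a quantum sender this step
fails for the classical capacity, by an unbounded factor. For all integers
$n\geq2$, $R\geq1$ and every $\epsilon>0$, there is a finite dimensional
QAVC with $n$ jammer letters whose random coding capacity is at most
$R/n+\epsilon$, although every known i.i.d.~jammer state, pure or mixed,
leaves capacity at least $R-\epsilon$. As $n$ grows, no bounded number of
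jammer states determines the capacity within a constant factor. More
generally, the gap between informed and uninformed senders of any finite
classical-quantum compound channel is reproduced, to any accuracy, by a
QAVC. The proof constructs $n$ channels of nearly zero classical capacity,
any two of which have a large capacity when mixed.
\end{abstract}

\section{Jammer channels and the worst-channel formula}

A QAVC \cite{BDNW} is a cptp map $\cN:\cL(A\ox J)\to\cL(B)$, where the
sender Alice supplies $A$, the jammer Jamie supplies $J$, and the receiver
Bob obtains $B$. All systems here are finite dimensional, and $\log$ is to
base $2$. On $\ell$ channel uses Jamie may prepare any state of $J^\ell$.
The largest rate at which classical messages can be sent with vanishing
average error, using shared randomness hidden from Jamie, is the random
coding capacity $\Crand(\cN)$.

Write $\cN_\sigma=\cN(\cdot\ox\sigma)$. By a de Finetti reduction, Boche,
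Deppe, N\"otzel and Winter \cite[Cor.~3]{BDNW} proved that
\begin{equation}
  \label{eq:BDNW}
  \Crand(\cN)=C(\{\cN_\sigma\}_\sigma)
  =\lim_{\ell\to\infty}\frac1\ell\max\,\min_\sigma I(M:B^\ell).
\end{equation}
The maximum is over ensembles on $A^\ell$ with label $M$, and the Holevo
information is evaluated at the output of $\cN_\sigma^{\ox\ell}$. If
$\sigma$ is restricted to a subset of states, the same expression gives
the capacity of the corresponding compound channel \cite{BB,Mosonyi}.

Can the compound channel in (\ref{eq:BDNW}) be replaced by one of its
members? In other words, do we have the \emph{worst-channel formula}
\begin{equation}
  \label{eq:worst}
  \Crand(\cN)\overset{?}{=}\min_\sigma C(\cN_\sigma),
\end{equation}
where $C(\cM)=\lim_\ell\frac1\ell\chi(\cM^{\ox\ell})$ is the ordinary
classical capacity and $\chi$ the Holevo capacity? For classical channels
this is the theorem of Blackwell, Breiman and Thomasian \cite{BBT}. It
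holds for a classical sender and a quantum receiver \cite{AB,CYB}, and its
analogue holds for the entanglement-assisted capacity
\cite{BJK,Belzig,CYB}. In each case the reason is that the set
$\{\cN_\sigma\}_\sigma$ is convex. For a general QAVC, the minimax theorem
applied at $\ell=1$ gives the first inequality in
\begin{equation}
  \label{eq:chain}
  \min_\sigma\chi(\cN_\sigma)\leq\Crand(\cN)\leq\min_\sigma C(\cN_\sigma),
\end{equation}
and the second is immediate. For $\ell\geq2$, however,
$\cN_\sigma^{\ox\ell}$ is no longer affine in $\sigma$. Ahlswede
\emph{et al.}~\cite{ABBN} point out the unavailability of the minimax
theorem in the setting of entanglement transmission. The minimax approach
of Cao, Yao and Berta \cite{CYB} leads to a multi-letter expression when
the sender is quantum.

We show that (\ref{eq:worst}) is false. In fact, a QAVC can imitate a
compound channel that has no convexity at all. For a classical-quantum
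(cq) channel $W$, let $I(p;W)$ be the Holevo information of the input
distribution $p$.

\begin{theorem}
  \label{thm:main}
  Let $W_1,\ldots,W_n$, $n\geq2$, be cq channels with a common finite
  input alphabet, and let $\epsilon>0$. There is a QAVC $\cN$ with
  $|J|=n$, which measures $J$ in a fixed basis, such that
  \begin{gather}
    0\leq\Crand(\cN)-\max_p\min_s I(p;W_s)\leq\epsilon,\label{eq:main1}\\
    \min_s C(W_s)-\epsilon
    \leq\min_\sigma\tfrac12\chi(\cN_\sigma^{\ox2})
    \leq\min_\sigma C(\cN_\sigma)
    \leq\min_s C(W_s)+\epsilon.\label{eq:main2}
  \end{gather}
\end{theorem}

\begin{corollary}
  \label{cor:gap}
  For all integers $n\geq2$, $R\geq1$ and every $\epsilon>0$, there is a
  QAVC with $|J|=n$ and
  \[
    \frac Rn\leq\Crand(\cN)\leq\frac Rn+\epsilon,
    \qquad C(\cN_\sigma)\geq R-\epsilon\ \text{ for all }\sigma.
  \]
  In particular, for every $k$ there is a QAVC, of dimensions depending on
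  $k$, with $\Crand(\cN)\leq1/k$ and
  $C(\{\cN_{\sigma_1},\ldots,\cN_{\sigma_k}\})\geq k$ for any $k$ jammer
  states $\sigma_1,\ldots,\sigma_k$.
\end{corollary}

\begin{pf}
On input $(v,x)\in[n]\times\{0,1\}^R$, let $W_s$ output $x$ if $v=s$, and a
uniformly random string otherwise. Then $I(p;W_s)\leq R\Pr\{v=s\}$, with
equality when $x$ is uniform and independent of $v$. Thus $C(W_s)=R$ and
$\max_p\min_sI(p;W_s)=R/n$. Time sharing between optimal ensembles for $k$
given states shows that their compound capacity is at least
$(R-\epsilon)/k$. Now take $R=k^2+1$, $\epsilon=1/(2k)$ and $n=2kR$.
\end{pf}

Against the channels $W_s$ alone, Jamie would close the gap by mixing her
letters. To prevent this we attach to $W_s$ an auxiliary channel $\cZ_s$.
Each $\cZ_s$ has nearly zero capacity, but a mixture giving appreciable
weight to two of them has a very large capacity. Smith and Yard \cite{SY}
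found non-convexity of this kind for the quantum capacity. We need it for
the regularised classical capacity, with upper bounds at every block
length, which the non-additivity of $\chi$ \cite{Hastings} does not
provide. Sections~\ref{sec:key} and~\ref{sec:lock} construct the required
channels, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}.

\section{Locks and keys:\protect\\ two channels that only work together}
\label{sec:key}

A \emph{flagged channel} $\cM$ draws a flag $\theta$ from a finite set,
independently of the input, applies a cptp map
$\cM_\theta:\cL(A)\to\cL(B_\theta)$, and gives Bob both $\theta$ and
$B_\theta$. For an input $\rho^{AX}$, define the \emph{deficit}
\[
  \Delta(B|X):=\EE_\theta\bigl[\log|B_\theta|-S(B_\theta|X)\bigr],
\]
written $\Delta(B)$ if $X$ is trivial. Clearly
$\chi(\cM)\leq\max_\rho\Delta(B)$. For a tensor product of flagged
channels there is the chain rule
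$\Delta(B_1B_2)=\Delta(B_1)+\Delta(B_2|B_1\Theta_1)$.

The flagged channel $\cM^{[\alpha]}$ applies $\cM$ with probability
$\alpha$. Otherwise it reports an erasure, with one-dimensional
$B_\theta$. Its deficit is $\alpha$ times that of $\cM$.

Finally, let $F$ be the operator on $A\ox A$ defined by
\[
  \tr F(\rho\ox\rho')=\EE_\theta\,|B_\theta|\tr\cM_\theta(\rho)\cM_\theta(\rho')
  \quad\text{for all }\rho,\rho'\in\cL(A).
\]
We call $\cM$ \emph{$\epsilon$-flat} if $\|F\|\leq2^\epsilon$. Bounding a
capacity by the average output purity, as follows, is the method of
\cite{LWZG,SS}.

\begin{observation}
  \label{obs:flat}
  If $\cM$ is $\epsilon$-flat, so is $\cM^{[\alpha]}$. A tensor product of
  $N$ $\epsilon$-flat channels has $\Delta(B)\leq N\epsilon$ on every
  input state.
\end{observation}

\begin{pf}
Erasure replaces $F$ by $\alpha F+(1-\alpha)\one$. For the second claim,
$S(\omega)\geq-\log\tr\omega^2$ and Jensen's inequality give
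$\Delta(B)\leq\log\tr(F_1\ox\cdots\ox F_N)(\rho\ox\rho)\leq N\epsilon$.
\end{pf}

Call $\rho^{AX}$ \emph{$t$-extendible} if there is a state on
$AX_1\ldots X_t$ whose marginal on every $AX_i$ is $\rho$.

\begin{proposition}
  \label{prop:pair}
  Fix an integer $t\geq1$ and $\epsilon>0$. For every sufficiently large
  even $\nu$ there are flagged channels $\Lambda$ (the lock) and $\cK$
  (the key) such that:
  \begin{enumerate}
    \item[(i)] $\chi(\Lambda\ox\cK)\geq\nu/2$;
    \item[(ii)] $\cK$ is $\epsilon$-flat;
    \item[(iii)] $\Lambda$ has $\Delta(B|X)\leq5\nu/t$ on every
      $t$-extendible input $\rho^{AX}$, whatever the dimension of $X$.
  \end{enumerate}
\end{proposition}

We first define the two channels. Choose an integer $r$ with
$2^{r/2}\geq2t^2$, and put
\[
  \beta=2^{-6r-1},\qquad m=\nu^2,\qquad d=2^\nu,\qquad V=\FF_2^{2\nu}.
\]
Let $E_\kappa$, $\kappa\in V$, be the Hermitian Pauli operators on $\nu$
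qubits, so that
$E_\kappa E_{\kappa'}=(-1)^{[\kappa,\kappa']}E_{\kappa'}E_\kappa$ with the
symplectic form $[\cdot,\cdot]$. The construction depends on linear maps
$G_{jk}:\FF_2^r\to V$, $j,k\in[m]$, to be chosen in Lemma~\ref{lem:maps}.
Their adjoints are defined by $(G_{jk}^*\kappa)\cdot u=[\kappa,G_{jk}u]$.

The input $A$ lives on the complete graph with vertex set $[m]$. Each
vertex $j$ carries a register $D_j$ of $\nu$ qubits, and each edge
$\{j,k\}$ a register $Q_{jk}=Q_{kj}$ of $r$ qubits. By \emph{$j$'s basis}
of $Q_{jk}$ we mean the computational basis if $j<k$, and the Hadamard
basis if $j>k$. The two ends of an edge thus use mutually unbiased bases.

\smallskip
\emph{The lock.} Its flag is a uniformly random vertex $j$. The map
$\Lambda_j$ measures every $Q_{jk}$, $k\neq j$, in $j$'s basis, with
outcomes $u_k$. It applies $E_g$ to $D_j$, where
$g=\sum_{k\neq j}G_{jk}u_k$, and outputs $D_j$ alone. Scrambling a data
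register by an unannounced measurement outcome is an idea from the
retrocorrectable channels of \cite{BDSS}. In the Heisenberg picture,
\[
  Y_j(\kappa):=\Lambda_j^*(E_\kappa)
  =E_\kappa^{D_j}\ox\bigotimes_{k>j}\mathsf Z^{G_{jk}^*\kappa}_{Q_{jk}}
   \ox\bigotimes_{k<j}\mathsf X^{G_{jk}^*\kappa}_{Q_{jk}}
\]
is a Pauli string on $A$.

For $\bk=(\kappa_1,\ldots,\kappa_m)\in V^m$, let $Y(\bk)$ be the Hermitian
Pauli string proportional to $\prod_jY_j(\kappa_j)$. Different $\bk$ give
different strings, as one sees on the registers $D_j$. Two of them commute
up to the sign $(-1)^{\Omega(\bk,\bk')}$, where
\begin{equation}
  \label{eq:form}
  \Omega(\bk,\bk')=\sum_j[\kappa_j,\kappa_j']
  +\sum_{j\neq k}(G_{jk}^*\kappa_j)\cdot(G_{kj}^*\kappa_k').
\end{equation}

\smallskip
\emph{The key.} It acts on a second copy of $A$. Its flag is
$a=a_1\times\cdots\times a_m$, where the $a_j$ are independent, uniformly
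random subspaces of $V$ of dimension $\nu/2$, and
\[
  \cK_a(\rho)=\frac1{|A|}\sum_{\bk\in a}\bigl(\tr\rho Y(\bk)\bigr)Y(\bk).
\]
This is cptp, being the twirl over all Pauli strings that commute with
every $Y(\bk)$, $\bk\in a$.

\begin{pf}[Proof of Proposition~\ref{prop:pair}(i)]
As in \cite{HW,Hastings}, Alice prepares the standard maximally entangled
state of the two inputs. She encodes a uniformly random $x\in V$ by
applying $E_x$ to every register $D_j$ of the lock's input.

Given the flags $j$ and $a$, Bob measures the commuting observables
$E_\kappa\ox Y_j(\kappa)$, $\kappa\in a_j$. Their Heisenberg images are
$Y_j(\kappa)\ox Y_j(\kappa)$. The maximally entangled state is an
eigenvector of each of these, with a known eigenvalue $\pm1$, and the
encoding multiplies that eigenvalue by $(-1)^{[\kappa,x]}$. Hence Bob
learns $\nu/2$ independent linear functions of $x$.
\end{pf}

The next lemma gives part (ii). It also makes the maps $G_{jk}$ have small
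bias in the sense of \cite{NN}, which is all that part (iii) will need.

\begin{lemma}
  \label{lem:maps}
  For all sufficiently large even $\nu$, the $G_{jk}$ can be chosen so
  that $\cK$ is $\epsilon$-flat and
  \begin{equation}
    \label{eq:bias}
    \Bigl|\frac1m\sum_{k=1}^m(-1)^{[\kappa,G_{jk}u]}\Bigr|\leq\beta
    \qquad\text{for all }j,\ \kappa\neq0,\ u\neq0.
  \end{equation}
\end{lemma}

\begin{pf}
Choose the $G_{jk}$ independently and uniformly. By Hoeffding's inequality
and the union bound, (\ref{eq:bias}) fails with probability at most
$2m\,4^\nu2^re^{-m\beta^2/2}$. This tends to $0$ because $m=\nu^2$.

For flatness, note that $F=\EE_a\sum_{\bk\in a}Y(\bk)^{\ox2}$. A given
nonzero vector lies in $a_j$ with probability
$\eta=(2^{\nu/2}-1)/(4^\nu-1)\leq2^{-3\nu/2}$. Expanding
$\prod_j\bigl(\eta+(1-\eta)\delta_{\kappa_j,0}\bigr)$, we obtain
\[
  F=\sum_{T\subseteq[m]}\eta^{|T|}(1-\eta)^{m-|T|}H_T,
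  \qquad H_T=\sum_{\bk\in V^T}Y(\bk)^{\ox2},
\]
where $V^T$ consists of the vectors supported in $T$. Let $\rad_T$ be the
radical of $\Omega$ restricted to $V^T$. Since
$(Y(\bk)Y(\bk'))^{\ox2}=(-1)^{\Omega(\bk,\bk')}Y(\bk+\bk')^{\ox2}$,
\[
  H_T^2=\sum_{\bmu\in V^T}Y(\bmu)^{\ox2}\sum_{\bk\in V^T}(-1)^{\Omega(\bk,\bmu)}
       =4^{\nu|T|}\sum_{\bmu\in\rad_T}Y(\bmu)^{\ox2}.
\]
Therefore
\begin{equation}
  \label{eq:f}
  \|F\|\leq f:=\sum_{T\subseteq[m]}2^{-\nu|T|/2}\sqrt{|\rad_T|}.
\end{equation}

We claim that $\EE|\rad_T|\leq3^{|T|}$. Fix $\bk\in V^T$ and set
$y_{jk}=G_{jk}^*\kappa_j$. By (\ref{eq:form}), $\bk\in\rad_T$ means that
\begin{equation}
  \label{eq:rad}
  \kappa_k=\sum_{j\in T\setminus\{k\}}G_{kj}\,y_{jk}\qquad\text{for all }k\in T.
\end{equation}
Condition on all the $y_{jk}$. The columns of the maps remain independent,
and if $\kappa_k\neq0$, each column of $G_{kj}$ is uniform on a coset of
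the hyperplane $\kappa_k^\perp$.

Consider such a $k$. If all $y_{jk}$ in (\ref{eq:rad}) vanish, the
equation is false. Otherwise its right hand side is uniform on a coset of
$\kappa_k^\perp$, so it holds with probability at most $2^{1-2\nu}$.
Equations for different $k$ involve different maps, and are conditionally
independent. Summing over $\bk$ gives
$\EE|\rad_T|\leq(1+4^\nu2^{1-2\nu})^{|T|}=3^{|T|}$.

It follows that $\EE f\leq(1+\sqrt3\,2^{-\nu/2})^{\nu^2}\to1$. As $f\geq1$,
Markov's inequality for $f-1$ shows that $f\leq2^\epsilon$ with probability
tending to $1$.
\end{pf}

\section{Monogamy:\protect\\ an extendible memory cannot open the lock}
\label{sec:lock}

The idea behind part (iii) is that a party whose memory gives $D_j$ a large
deficit can detect Pauli shifts of $D_j$. She can then infer the
measurement outcomes on most edges at $j$. Two parties at different
vertices cannot both do so on their common edge. We begin by turning a
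deficit into a test.

\begin{lemma}
  \label{lem:test}
  For every state $\rho^{DX}$ with $|D|=d$, there is an operator
  $0\leq P\leq\one$ on $DX$ with
  \[
    \tfrac1d\tr_DP\leq\beta\one
    \qquad\text{and}\qquad
    \nu-S(D|X)\leq6r+4+2\nu\tr\rho P.
  \]
\end{lemma}

\begin{pf}
Let $\tau=\one/d$ and $\lambda=1/\beta$. By the minimax theorem, with $\xi$
ranging over states of $X$,
\[
  b:=\max_{0\leq P\leq\one}\Bigl(\tr\rho P-\lambda\bigl\|\tfrac1d\tr_DP\bigr\|\Bigr)
    =\min_\xi\tr(\rho-\lambda\,\tau\ox\xi)_+.
\]
Fix optimal $P$ and $\xi$. Since $b\geq0$, we have
$\frac1d\tr_DP\leq\beta\one$, and clearly $b\leq\tr\rho P$.

Put $\zeta=\tau\ox\frac12(\xi+\rho^X)$. Pauli twirling shows that
$\rho\leq d^2\tau\ox\rho^X\leq2d^2\zeta$. We use Frenkel's integral formula
for the relative entropy \cite{Frenkel}, in the form given in \cite{HT}:
\[
  (\ln2)\,D(\rho\|\zeta)=\int_1^\infty
  \Bigl(\frac{\tr(\rho-\gamma\zeta)_+}{\gamma}
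       +\frac{\tr(\zeta-\gamma\rho)_+}{\gamma^2}\Bigr)\,{\rm d}\gamma.
\]
The second term contributes at most $1$. The numerator of the first is at
most $1$ everywhere, at most $b$ for $\gamma\geq2\lambda$, and zero for
$\gamma\geq2d^2$. Thus
\[
  \nu-S(D|X)=D(\rho\|\tau\ox\rho^X)\leq D(\rho\|\zeta)
  \leq\log(2e\lambda)+2\nu b,
\]
and $\log(2e\lambda)\leq6r+4$.
\end{pf}

The part of the state that passes the test has nearly orthogonal Pauli
shifts. The Fourier calculation showing this is the one used for
encryption with small-bias sets \cite{AS}.

\begin{lemma}
  \label{lem:shift}
  Let $\rho$ and $P$ be as in Lemma~\ref{lem:test}, put $\rho'=P\rho P$, and
  fix $j$. For each $k\in[m]$ there is a POVM $(M_z)_{z\in\FF_2^r}$ on
  $DX$, depending on $k$, such that the errors
  \[
    e_{jk}:=\sum_z\tr\bigl(E_{G_{jk}z}\,\rho'E_{G_{jk}z}\bigr)(\one-M_z)
    \qquad\text{satisfy}\qquad\frac1m\sum_ke_{jk}\leq2^{-r}.
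  \]
\end{lemma}

\begin{pf}
Write $\sqrt{\rho'}=\sum_\kappa E_\kappa\ox O_\kappa$ and
$w_\kappa=d\tr O_\kappa^2\geq0$. Then $\sum_\kappa w_\kappa=\tr\rho'\leq1$,
and
\[
  h(g):=\tr\sqrt{\rho'}E_g\sqrt{\rho'}E_g=\sum_\kappa(-1)^{[\kappa,g]}w_\kappa.
\]
By polar decomposition, $\sqrt{\rho'}=U\sqrt\rho\,P$ for a unitary $U$.
Cauchy--Schwarz and $P^2\leq P$ give
\[
  w_0^2=\bigl|\tr(\one\ox O_0)\,U\sqrt\rho\,P\bigr|^2
  \leq\tr P^2(\one\ox O_0^2)\leq\beta w_0.
\]
So $w_0\leq\beta$, and (\ref{eq:bias}) implies
$\frac1m\sum_kh(G_{jk}u)\leq2\beta$ for every $u\neq0$.

By Barnum and Knill \cite{BK}, for positive operators $\omega_z$ there is a
POVM with
$\sum_z\tr\omega_z(\one-M_z)\leq\sum_{z\neq z'}\|\sqrt{\omega_z}\sqrt{\omega_{z'}}\|_1$.
For operators of trace at most $1$, H\"older's inequality with exponents
$4,2,4$ gives
$\|\sqrt\omega\sqrt{\omega'}\|_1^2\leq\tr\sqrt\omega\sqrt{\omega'}$. We may
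therefore achieve $e_{jk}\leq\sum_{z\neq z'}\sqrt{h(G_{jk}(z+z'))}$. By
concavity, the average over $k$ is at most $4^r\sqrt{2\beta}=2^{-r}$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:pair}(iii)]
Let $\ket\psi$ purify an extension of $\rho^{AX}$ to $AX_1\ldots X_t$. Apply
Lemmas~\ref{lem:test} and~\ref{lem:shift} to each
$\rho_j=(\Lambda_j\ox\mathrm{id})(\rho)$, obtaining $P_j$, $\rho_j'$ and
$e_{jk}$. With $\bar p=\frac1m\sum_j\tr\rho_jP_j$, we have
\begin{equation}
  \label{eq:deficit}
  \Delta(B|X)\leq6r+4+2\nu\bar p.
\end{equation}
We shall prove that $\bar p\leq2/t$.

Let $U_j$ be the unitary that applies the lock's Pauli operator to $D_j$,
coherently controlled by the edges at $j$ in $j$'s bases. Then $\Lambda_j$
is conjugation by $U_j$ followed by a partial trace. Define
\[
  \ket{\phi_{ij}}=U_j^\dagger P_j^{D_jX_i}U_j\ket\psi,
  \qquad\text{so that}\qquad
  \|\phi_{ij}\|^2\leq\braket{\psi}{\phi_{ij}}=\tr\rho_jP_j.
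\]
Applying $\Lambda_j$ to the $AX_i$-marginal of $\phi_{ij}$ gives $\rho_j'$.
The main step is the bound
\begin{equation}
  \label{eq:overlap}
  |\braket{\phi_{ij}}{\phi_{i'k}}|\leq\sqrt{e_{jk}}+\sqrt{e_{kj}}+2^{-r/2}
  \qquad(i\neq i',\ j\neq k).
\end{equation}

To prove it, let $L$ consist of $D_j$, $X_i$ and the edge registers at $j$
other than $Q_{jk}$. Let $L'$ consist of $D_k$, $X_{i'}$ and the edge
registers at $k$ other than $Q_{jk}$. The systems $L$, $L'$ and $Q_{jk}$
are disjoint.

On $\phi_{ij}$, measure $Q_{jk}$ in $j$'s basis $\{\ket z\}$. On $L$, carry
out the lock's operation using only the other edges at $j$. Let $\omega_z$
be the resulting subnormalised state of $D_jX_i$ for outcome $z$. Then
\[
  \rho_j'=\sum_zE_{G_{jk}z}\,\omega_zE_{G_{jk}z},
  \qquad\text{hence}\qquad
  \omega_z\leq E_{G_{jk}z}\,\rho_j'E_{G_{jk}z}.
\]
Following this operation by the POVM of Lemma~\ref{lem:shift} is thus a
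measurement on $L$ alone which guesses $z$ with total error at most
$e_{jk}$. After adding an ancilla in a fixed pure state to $L$, we may take
it to be a projective measurement $(\Pi_z)_z$. So the projector
$\Pi=\sum_z\proj z\ox\Pi_z$ satisfies $\|(\one-\Pi)\phi_{ij}\|^2\leq e_{jk}$.

In the same way, with $k$'s basis $\{\ket{\tilde x}\}$ of $Q_{jk}$ and a
projective measurement on $L'$, we obtain
$\Pi'=\sum_x\proj{\tilde x}\ox\Pi_x'$ with
$\|(\one-\Pi')\phi_{i'k}\|^2\leq e_{kj}$. As in the monogamy game of
\cite{TFKW},
\[
  \Pi\,\Pi'\,\Pi=\sum_{z,x}|\braket{z}{\tilde x}|^2\,\proj z\ox\Pi_z\ox\Pi_x'
  =2^{-r}\Pi.
\]
Hence $\|\Pi\Pi'\|\leq2^{-r/2}$. Inserting
$\one=(\one-\Pi)+\Pi(\one-\Pi')+\Pi\Pi'$ into the inner product proves
(\ref{eq:overlap}).

Now put $\ket{\phi_i}=\frac1m\sum_j\ket{\phi_{ij}}$. Then
$\braket{\psi}{\phi_i}=\bar p$ and, by convexity, $\|\phi_i\|^2\leq\bar p$.
Average (\ref{eq:overlap}) over $j$ and $k$, bounding the terms $j=k$ by
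$1$. Once $m\geq2^{r/2}$, this gives, for $i\neq i'$,
\[
  |\braket{\phi_i}{\phi_{i'}}|\leq\frac1m+3\cdot2^{-r/2}\leq\frac2{t^2}.
\]
Consequently
$(t\bar p)^2\leq\bigl\|\sum_i\phi_i\bigr\|^2\leq t\bar p+2$, so
$t\bar p\leq2$. For $\nu\geq t(6r+4)$, eq.~(\ref{eq:deficit}) yields
$\Delta(B|X)\leq5\nu/t$.
\end{pf}

\section{Neutralising the convex hull:\protect\\ from a compound channel to a QAVC}
\label{sec:main}

We use $n-1$ pairs of locks and keys. Letter $s$ provides lock number $s$
and the keys of all earlier locks. The delivery probabilities of the keys
increase steeply with $s$.

\begin{proposition}
  \label{prop:Z}
  For all $n\geq2$ and $\epsilon,\Gamma>0$ there are channels
  $\cZ_1,\ldots,\cZ_n$ with a common input space such that
  \[
    \chi(\cZ_s^{\ox\ell})\leq\epsilon\ell\ \text{ for all }s,\ell,
    \qquad
    \chi(\cZ_s\ox\cZ_u)\geq\Gamma\ \text{ for all }s\neq u.
  \]
\end{proposition}

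\begin{pf}
Let $q=\lceil20\Gamma/\epsilon\rceil$ and $t_s=q^{n-s}$. For $s<n$, take
$(\Lambda^{(s)},\cK^{(s)})$ from Proposition~\ref{prop:pair} with parameters
$t_s$ and $\epsilon/(2n)$. Choose $\nu_s$ so large that also
\[
  \alpha_s:=\frac{\epsilon t_s}{10\nu_s}\leq\frac1{t_s}.
\]
The common input is the tensor product of the inputs of all these locks
and keys. Define
\[
  \cZ_s=\bigl(\Lambda^{(s)}\bigr)^{[\alpha_s]}\ox
        \bigotimes_{k<s}\bigl(\cK^{(k)}\bigr)^{[1/t_s]},
\]
where all remaining input registers are discarded, and the first factor is
absent for $s=n$.

Take any input to $\cZ_s^{\ox\ell}$. Expand its deficit by the chain rule,
first all the keys and then the $\ell$ locks in turn. By
Observation~\ref{obs:flat}, the keys contribute at most $\epsilon\ell/2$.

For the $i$-th lock, the conditioning system $X$ consists of the outputs
and flags of the keys and of the earlier locks. Each comes from a separate
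input register through a channel $\cM^{[\alpha]}$ with $\alpha\leq1/t_s$.
Independently for each such register, give the output of $\cM$ to at most
one of $t_s$ recipients, each being chosen with probability $\alpha$, and
report an erasure to the others. This shows that the joint state of the
$i$-th lock's input and $X$ is $t_s$-extendible. The lock therefore
contributes at most $\alpha_s\cdot5\nu_s/t_s=\epsilon/2$, which proves the
first bound.

For $s<u$, the channel $\cZ_s\ox\cZ_u$ delivers both lock $s$ from its
first factor and key $s$ from its second with probability $\alpha_s/t_u$.
Bob knows when this happens. The ensemble of
Proposition~\ref{prop:pair}(i) thus has Holevo information at least
\[
  \frac{\alpha_s}{t_u}\cdot\frac{\nu_s}2=\frac{\epsilon t_s}{20t_u}\geq\Gamma.
\]
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Put $c=\min_sC(W_s)$, choose $\delta\in(0,1)$ with $\delta c\leq\epsilon$,
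and apply Proposition~\ref{prop:Z} with $\Gamma=1+2cn^2/\delta$. The QAVC
$\cN$ measures $J$, obtains $s\in[n]$, applies $W_s\ox\cZ_s$, and gives Bob
the output together with $s$. Here $W_s$ first measures its input to obtain
a classical letter $U$. Denote the outputs of $W_s$ and $\cZ_s$ by $B'$ and
$B''$, and let $\sigma_s=\langle s|\sigma|s\rangle$.

If Alice uses a distribution $p$ on the first input and a fixed state on
the second, the Holevo information for $\cN_\sigma$ is
\begin{equation}
  \label{eq:linear}
  \sum_s\sigma_sI(p;W_s).
\end{equation}
Product ensembles in (\ref{eq:BDNW}) now give the lower bound in
(\ref{eq:main1}).

For the upper bounds, take any ensemble on $\ell$ uses. Let $p$ be the
average of the $\ell$ marginal distributions of $U^\ell$, which does not
depend on Jamie's choice. When she always plays $s$,
\[
  I(M:B^\ell)\leq I(MU^\ell:{B''}^\ell)+I(MU^\ell:{B'}^\ell\,|\,{B''}^\ell).
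\]
The first term is the Holevo information of an ensemble for
$\cZ_s^{\ox\ell}$, hence at most $\epsilon\ell$. Given $U^\ell$, the system
${B'}^\ell$ is in a product state with everything else. So the second term
is at most $I(U^\ell:{B'}^\ell)\leq\ell I(p;W_s)$, by subadditivity and
concavity. Altogether,
\[
  I(M:B^\ell)\leq\ell\bigl(I(p;W_s)+\epsilon\bigr).
\]
This proves the upper bound in (\ref{eq:main1}). It also gives
$C(\cN_{\proj s})\leq C(W_s)+\epsilon$, and thereby the last inequality in
(\ref{eq:main2}).

It remains to prove the first inequality in (\ref{eq:main2}). If some
$\sigma_s\geq1-\delta$, then (\ref{eq:linear}) shows that
$\frac12\chi(\cN_\sigma^{\ox2})\geq\chi(\cN_\sigma)\geq(1-\delta)c\geq c-\epsilon$.
Otherwise the two largest weights satisfy $\sigma_s\geq1/n$ and
$\sigma_u\geq\delta/n$. Two uses of $\cN_\sigma$ have the letters $(s,u)$
with probability $\sigma_s\sigma_u$, and Bob is told the letters. Hence
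\[
  \tfrac12\chi(\cN_\sigma^{\ox2})
  \geq\tfrac12\sigma_s\sigma_u\,\chi(\cZ_s\ox\cZ_u)
  \geq\frac{\delta\Gamma}{2n^2}\geq c.
\]
\end{pf}

\section{Discussion and Outlook}

The reduction (\ref{eq:BDNW}) removes all entanglement from Jamie's
strategy, but it leaves her the secrecy of her i.i.d.~state.
Corollary~\ref{cor:gap} shows that this secrecy can be almost the whole of
her power, even when her input is classical. In the example she picks one
letter at random and repeats it. Had she announced any i.i.d.~state
instead, Alice could have achieved nearly $|J|$ times the rate.

The gap already appears with signal states entangled across two channel
uses. In particular, the lower bound $\min_\sigma\chi(\cN_\sigma)$ in
(\ref{eq:chain}) does not extend to
$\min_\sigma\frac12\chi(\cN_\sigma^{\ox2})$, even up to a universal
constant factor.

Our examples need very large sender and receiver systems, and the maps
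$G_{jk}$ are obtained by random choice. It would be useful to have a small
explicit counterexample to (\ref{eq:worst}).

The jammer dimension also grows with the gap. Concavity in $p$ gives
$\max_p\min_sI(p;W_s)\geq\frac1n\min_sC(W_s)$, so no other choice of the
$W_s$ in Theorem~\ref{thm:main} improves on the factor $n$. We do not know
whether a different construction can.

\begin{question}
  Is there a function $K$ such that
  $\min_\sigma C(\cN_\sigma)\leq K(|J|)\,\Crand(\cN)$ for every QAVC?
  By Corollary~\ref{cor:gap}, it would have to satisfy $K(n)\geq n$.
\end{question}

\begin{thebibliography}{99}

\bibitem{BDNW} H. Boche, C. Deppe, J. N\"otzel and A. Winter, ``Fully quantum
arbitrarily varying channels: random coding capacity and capacity
dichotomy,'' arXiv:1801.04572, 2018.

\bibitem{BB} I. Bjelakovi\'c and H. Boche, ``Classical capacities of compound
and averaged quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55,
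pp.~3360--3374, 2009.

\bibitem{Mosonyi} M. Mosonyi, ``Coding theorems for compound problems via
quantum R\'enyi divergences,'' \emph{IEEE Trans. Inf. Theory}, vol.~61,
pp.~2997--3012, 2015.

\bibitem{BBT} D. Blackwell, L. Breiman and A. J. Thomasian, ``The capacities of
certain channel classes under random coding,'' \emph{Ann. Math. Statist.},
vol.~31, pp.~558--567, 1960.

\bibitem{AB} R. Ahlswede and V. Blinovsky, ``Classical capacity of
classical-quantum arbitrarily varying channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~53, pp.~526--533, 2007.

\bibitem{CYB} M. X. Cao, Y. Yao and M. Berta, ``Channel coding against quantum
jammers via minimax,'' arXiv:2505.11362, 2025.

\bibitem{BJK} H. Boche, G. Jan{\ss}en and S. Kaltenstadler,
``Entanglement-assisted classical capacities of compound and arbitrarily
varying quantum channels,'' arXiv:1606.09314, 2016.

\bibitem{Belzig} P. Belzig, ``Fully quantum arbitrarily varying channel coding
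for entanglement-assisted communication,'' arXiv:2404.08200, 2024.

\bibitem{ABBN} R. Ahlswede, I. Bjelakovi\'c, H. Boche and J. N\"otzel,
``Quantum capacity under adversarial quantum noise: arbitrarily varying
quantum channels,'' arXiv:1010.0418, 2010.

\bibitem{SY} G. Smith and J. Yard, ``Quantum communication with zero-capacity
channels,'' \emph{Science}, vol.~321, pp.~1812--1815, 2008.

\bibitem{Hastings} M. B. Hastings, ``Superadditivity of communication capacity
using entangled inputs,'' \emph{Nature Physics}, vol.~5, pp.~255--257, 2009.

\bibitem{LWZG} K. Li, A. Winter, X. Zou and G. Guo, ``Private capacity of
quantum channels is not additive,'' \emph{Phys. Rev. Lett.}, vol.~103,
120501, 2009.

\bibitem{SS} G. Smith and J. A. Smolin, ``Extensive nonadditivity of
privacy,'' \emph{Phys. Rev. Lett.}, vol.~103, 120503, 2009.

\bibitem{BDSS} C. H. Bennett, I. Devetak, P. W. Shor and J. A. Smolin,
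``Inequalities and separations among assisted capacities of quantum
channels,'' \emph{Phys. Rev. Lett.}, vol.~96, 150502, 2006.

\bibitem{HW} P. Hayden and A. Winter, ``Counterexamples to the maximal $p$-norm
multiplicativity conjecture for all $p>1$,'' \emph{Commun. Math. Phys.},
vol.~284, pp.~263--280, 2008.

\bibitem{NN} J. Naor and M. Naor, ``Small-bias probability spaces: efficient
constructions and applications,'' \emph{SIAM J. Comput.}, vol.~22,
pp.~838--856, 1993.

\bibitem{Frenkel} P. E. Frenkel, ``Integral formula for quantum relative
entropy implies data processing inequality,'' \emph{Quantum}, vol.~7, 1102,
2023.

\bibitem{HT} C. Hirche and M. Tomamichel, ``Quantum R\'enyi and
$f$-divergences from integral representations,'' \emph{Commun. Math. Phys.},
vol.~405, 208, 2024.

\bibitem{AS} A. Ambainis and A. Smith, ``Small pseudo-random families of
matrices: derandomizing approximate quantum encryption,'' in \emph{Proc.
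RANDOM}, pp.~249--260, 2004.

\bibitem{BK} H. Barnum and E. Knill, ``Reversing quantum dynamics with
near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.},
vol.~43, pp.~2097--2106, 2002.

\bibitem{TFKW} M. Tomamichel, S. Fehr, J. Kaniewski and S. Wehner, ``A
monogamy-of-entanglement game with applications to device-independent
quantum cryptography,'' \emph{New J. Phys.}, vol.~15, 103002, 2013.

\end{thebibliography}

\end{document}
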